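# STATIONARY VALUES OF REAL-VALUED FUNCTIONS: THE LIMITS OF SARD'S THEOREM FOR θ-STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far Sard's theorem extends to Kruger's θ-stationary points. For continuous functions on the line, the borderline is the Zygmund class. If the second differences are $o(h)$, the θ-stationary values form a null set. If they are $O(h)$, every real number can be a θ-stationary value, but almost every linear perturbation restores Sard's theorem. Within any modulus of continuity $\omega$ with $\omega(h)/h\to\infty$, there is a function for which no $C^1$ perturbation restores it. For functions on $\mathbb R^n$, an integral test gives the exact rate of stationarity that forces the stationary values to form a null set.

**Key words:** Variational analysis, stationarity, slope, semiregularity, Sard's theorem, Zygmund class.

## 1 Introduction

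This paper is about the size of the set of stationary values of a real-valued function.

Kruger's classification [10] measures descent from a point in two basic ways. The constant $\tau$, which is minus the slope, records the fastest descent at small distances. The constant $\theta$ takes the rate of descent over each small ball and retains the slowest one. Examples 1 and 2 of [10] separate the constants at a single point. On the other hand, by [10, Theorem 1 (iv)], their strict versions coincide for lower semicontinuous functions on complete metric spaces. One might therefore expect the two stationarity concepts to agree outside a null set of levels, and to obey the same Sard theorem.

The real line is the natural place to test this, since in higher dimensions Sard's theorem already fails for $C^1$ functions [15]. On the line, every continuous function maps the set where $\tau=0$ to a null set. In contrast, the strict constants vanish everywhere for any strictly increasing Lipschitz function with a dense set of zeros of the derivative. The condition $\theta=0$ lies between these two cases.

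The question also concerns stability of equations. For a continuous function, θ-regularity amounts, by the intermediate value theorem, to linear openness at the point, also called *semiregularity* [6, 11]. So we are asking whether, for almost every $y$, the equation $\varphi(x)=y$ is semiregular at all its solutions.

For continuous $\varphi:\mathbb R\to\mathbb R$ the answer depends on the second differences $\varphi(x+h)+\varphi(x-h)-2\varphi(x)$.

Firstly, if they are $o(h)$, or if $\varphi$ has locally bounded variation, Sard's theorem holds.

Secondly, if they are $O(h)$, it holds for $\varphi(x)-px$ for almost every $p$, but it can fail completely for $\varphi$ itself. Our main example is a Zygmund function that takes *every* real value at a point which is θ-stationary both from below and from above.

Thirdly, if $\omega(h)/h\to\infty$, there is a function with modulus of continuity $\omega$ for which the failure survives every $C^1$ perturbation. Thus neither $o(h)$ nor $O(h)$ can be relaxed in the positive statements.

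The closest earlier work that we know concerns the two-sided counterpart of $\theta$, the lower scaled oscillation $\operatorname{lip}\varphi$ studied by Balogh and Csörnyei [3]. Altaf, Csörnyei and Wilson [1] constructed a continuous function with $\operatorname{lip}\varphi$ finite everywhere and all level sets infinite. However, $\operatorname{lip}$ cannot violate Sard's theorem on the line (Proposition 3 below). Dribas, Golovnev and Gusev [7] gave Hölder counterexamples to Sard-type properties in which points of nondifferentiability count as critical. Here actual stationarity is required. Our main example also contrasts with Norton's theorem [13], by which Zygmund smoothness of the derivatives of order $n-1$ suffices for Sard's theorem on $\mathbb R^n$, $n\ge2$.

Several tools are borrowed. The positive results use standard arguments: related null-image theorems for the small Zygmund class appear in [2], and Buczolich [4] applied Besicovitch's theory of irregular sets to graphs of continuous functions. Zygmund functions whose slopes perform a random walk go back to Piranian [14] and Kahane [9]. Averaging over fast oscillations is the basic device of convex integration [8]. The additional step in our main example is to drive three branches of a function by the same walk, so that every level keeps a branch of controlled slope.

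Section 2 contains the definitions and some elementary facts. Section 3 gives the positive results. The two examples are constructed in Sections 4 and 5. Section 6 treats stationarity with a prescribed rate in $\mathbb R^n$.

We write $B_\rho(x)$ for a closed ball, $\|\cdot\|$ for the supremum norm and $|E|$ for outer Lebesgue measure. "Periodic" always means 1-periodic. A *non-Lipschitz modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(h)/h\to\infty$ as $h\to+0$.

## 2 θ-Stationary Values

For a real-valued function $\varphi$, the constants of [10] are

$$\theta_\rho[\varphi](x)=\inf_{B_\rho(x)}\varphi-\varphi(x),\qquad \theta[\varphi](x)=\limsup_{\rho\to+0}\frac{\theta_\rho[\varphi](x)}{\rho},$$

$$\tau[\varphi](x)=\liminf_{u\to x}\frac{\min\{\varphi(u)-\varphi(x),0\}}{|u-x|}.$$

They satisfy $\tau\le\theta\le0$.

**Definition 1.** A point $x$ is

(i) *θ-stationary* for $\varphi$ if $\theta[\varphi](x)=0$ or $\theta[-\varphi](x)=0$, and *θ-regular* otherwise [10];

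(ii) *doubly θ-stationary* if $\theta[\varphi](x)=\theta[-\varphi](x)=0$.

The function $\varphi$ has the *θ-Sard property* if it maps its θ-stationary points to a null set.

Until Section 6, $\varphi$ is a continuous function on $\mathbb R$. Put

$$S_\varepsilon(\varphi)=\{x:\ \theta_\rho[\varphi](x)>-\varepsilon\rho\ \text{ for some }\rho\in(0,\varepsilon)\}.$$

These sets shrink as $\varepsilon$ decreases, and their intersection is $\{\theta[\varphi]=0\}$.

**Proposition 1.** *The set $S_\varepsilon(\varphi)$ is open. If $K\subset S_\varepsilon(\varphi)$ is compact, there is $\sigma>0$ such that $K\subset S_\varepsilon(\varphi+u)$ whenever $\|u\|\le\sigma$.*

*Proof.* Each function $\theta_\rho[\varphi]$ is continuous. This gives openness. It also gives finitely many $\rho_i\in(0,\varepsilon)$ such that $\max_i(\theta_{\rho_i}[\varphi]+\varepsilon\rho_i)$ has a positive minimum on $K$. Adding $u$ changes each $\theta_{\rho_i}$ by at most $2\|u\|$. □

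**Proposition 2.** *Suppose the graph of $\varphi$ over a set $E$ is covered by countably many Lipschitz curves. Then $\varphi$ maps the θ-stationary points in $E$ to a null set.*

*Proof.* Consider one curve $(u,v):\mathbb R\to\mathbb R^2$ with Lipschitz constant $L>0$, and the closed set $T=\{t:v(t)=\varphi(u(t))\}$.

Let $t\in T$ be a density point of $T$ at which $v'(t)$ exists and is nonzero. For all small $\rho$, the set $T$ meets both intervals $t\pm[\rho/(2L),\rho/L]$. Hence on $B_\rho(u(t))$ the function $\varphi$ takes a value below $v(t)-c\rho$ and a value above $v(t)+c\rho$, where $c=|v'(t)|/(4L)$. So $u(t)$ is θ-regular.

The rest of $T$ consists of a null set and a set on which $v'=0$. The Lipschitz function $v$ maps both to null sets. □

**Corollary 2.1.** *(i) If $\varphi$ has locally bounded variation, it has the θ-Sard property.*

*(ii) The θ-stationary points at which $\tau[\varphi]$ or $\tau[-\varphi]$ is finite have a null image. In particular, $\varphi(\{\tau[\varphi]=0\})$ is null.*

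*Proof.* In (i) the graph is a locally rectifiable curve. For (ii), the set $\{\tau[\varphi]>-\infty\}$ is the union of the sets

$$E_m=\{x:\ \varphi(u)\ge\varphi(x)-m|u-x|\ \text{ for all }u\in B_{1/m}(x)\}.$$

The function $\varphi$ is Lipschitz on the part of $E_m$ in any interval of length $1/m$, so Proposition 2 applies. The same argument works for $-\varphi$. □

The two-sided counterpart of $\theta$ (see [3, 5]) is

$$\operatorname{lip}\varphi(x)=\liminf_{\rho\to+0}\ \frac1\rho\sup_{u\in B_\rho(x)}|\varphi(u)-\varphi(x)|.$$

It is a Borel function of $x$. The following estimate is standard.

**Proposition 3.** *Let $E\subset[-m,m]$ and $\operatorname{lip}\varphi<c$ on $E$. Then $|\varphi(E)|\le cC_m$, where $C_m$ depends only on $m$, and the graph of $\varphi$ over $E$ has finite Hausdorff measure $\mathcal H^1$. In particular, $\varphi(\{\operatorname{lip}\varphi=0\})$ is null.*

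*Proof.* Fix $\delta\in(0,1)$. Each $x\in E$ is the centre of an interval of radius $\rho<\delta$ on which $|\varphi-\varphi(x)|\le c\rho$. Besicovitch's covering theorem gives a countable subcover with overlap bounded by an absolute constant, so that $2\sum\rho_i\le C_m$. The images of these intervals have diameters at most $2c\rho_i$. The corresponding pieces of the graph have diameters at most $2(1+c)\rho_i$. Summing and letting $\delta\to0$ proves both estimates. □

## 3 Second Differences and the θ-Sard Property

Write $\Delta_h\varphi(x)=\varphi(x+h)+\varphi(x-h)-2\varphi(x)$, and define

$$\zeta[\varphi](x)=\limsup_{h\to+0}\frac{|\Delta_h\varphi(x)|}{h},\qquad [\varphi]_*=\sup_{x\in\mathbb R,\ h>0}\frac{|\Delta_h\varphi(x)|}{h}.$$

The *Zygmund class* consists of the continuous functions with $[\varphi]_*<\infty$. An $L$-Lipschitz function satisfies $[\varphi]_*\le 2L$.

**Theorem 1.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous.*

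*(i) If $\zeta[\varphi]=0$ everywhere, then $\varphi$ has the θ-Sard property.*

*(ii) If $\zeta[\varphi]<\infty$ everywhere, then $\varphi_p(x)=\varphi(x)-px$ has the θ-Sard property for almost every $p\in\mathbb R$.*

We use the following form of Besicovitch's projection theorem [12, Theorems 15.6 and 18.1]. A planar Borel set of finite $\mathcal H^1$ measure is the union of a set covered by countably many Lipschitz curves and a set whose orthogonal projection in almost every direction is null.

*Proof.* Let $c>\zeta[\varphi](x)$. For small $\rho$ and $0<h\le\rho$,

$$\theta_\rho[\varphi](x)\le\varphi(x\pm h)-\varphi(x)\le ch-\big(\varphi(x\mp h)-\varphi(x)\big)\le c\rho-\theta_\rho[\varphi](x).$$

Applying this to $\varphi$ and to $-\varphi$, we get

$$\operatorname{lip}\varphi(x)\le\zeta[\varphi](x)\quad\text{at every θ-stationary point }x.\tag{1}$$

Assertion (i) now follows from Proposition 3.

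For (ii), note that $\zeta[\varphi_p]=\zeta[\varphi]$. By (1), the θ-stationary points of all the functions $\varphi_p$ lie in the single set $\{\operatorname{lip}\varphi<\infty\}$. By Proposition 3, the graph of $\varphi$ over this set is a countable union of Borel sets of finite $\mathcal H^1$ measure. It therefore splits into two parts. The first is covered by countably many Lipschitz curves. The second has a null image under $(x,y)\mapsto y-px$ for almost every $p$.

For such $p$, the second part contributes only a null set of values of $\varphi_p$. The shear $(x,y)\mapsto(x,y-px)$ preserves Lipschitz curves, so Proposition 2, applied to $\varphi_p$, handles the first part. □

## 4 A Zygmund Function with All Values θ-Stationary

The next theorem shows that the perturbation in Theorem 1 (ii) cannot be omitted. It also shows that the θ-Sard property of Lipschitz functions extends to no non-Lipschitz modulus, even within the Zygmund class.

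**Theorem 2.** *Let $\omega$ be a non-Lipschitz modulus. There exist a periodic function $u$ in the Zygmund class, with $|u(x+h)-u(x)|\le\omega(h)$ for all $x$ and $h>0$, and a closed set $K\subset\mathbb R$, such that for $\varphi(x)=x+u(x)$:*

*(i) every point of $K$ is doubly θ-stationary;*

*(ii) $\varphi(K)=\mathbb R$.*

The proof repeatedly composes a $C^1$ function with small copies of a zigzag. At each level, one composition either creates an almost stationary point at a negligible cost in slope, or reduces the slope by a fixed factor. After finitely many compositions every level has an almost stationary point. The main work is to find such a zigzag with a Zygmund seminorm independent of the accuracy.

Put

$$\|u\|_\omega=\|u\|+\sup_{x\in\mathbb R,\ h>0}\frac{|u(x+h)-u(x)|}{\omega(h)}.$$

**Lemma 1.** *Suppose $\|u_N\|\to0$.*

*(i) If $f$ has a uniformly continuous derivative, then*
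$$\limsup_N\,[f+u_N]_*\le\max\{[f]_*,\ \limsup_N\,[u_N]_*\}.$$

*(ii) If the $u_N$ have a common Lipschitz constant $L$, then $\|u_N\|_\omega\to0$.*

*Proof.* (i) Given $\eta>0$, choose $h_0$ with $|\Delta_hf|\le\eta h$ for $h\le h_0$. For $h>h_0$ we have $|\Delta_hu_N|/h\le4\|u_N\|/h_0$. Hence

$$[f+u_N]_*\le\max\{\eta+[u_N]_*,\ [f]_*+4\|u_N\|/h_0\}.$$

(ii) The quotient in the definition of $\|u_N\|_\omega$ is at most $Lh/\omega(h)$ for $h\le h_0$, and at most $2\|u_N\|/\omega(h_0)$ for $h>h_0$. Take $h_0$ small and then $N$ large. □

**Lemma 2.** *For any $\varepsilon,\delta\in(0,1)$ there exist $\lambda\in(0,1)$, a function $F\in C^1(\mathbb R)$ and compact sets $A,A'\subset(0,1)$ such that:*

*(i) $F(x)=x$ outside $(0,1)$, and $[F]_*\le20$;*

*(ii) $F(A\cup A')=[0,1]$;*

*(iii) $|F'|\le\lambda$ on $A$, and $|F'|\le1+\delta$ on $A'$;*

*(iv) $B_{1/10}(x)\subset(0,1)$ and $\theta_{1/10}[F](x)\ge-\varepsilon/10$ for all $x\in A'$.*

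*Proof.* **Step 1: a zigzag and a family of weights.** Put $\alpha=\varepsilon/20$. Choose $\kappa\in(0,\alpha)$ so small that

$$\left(\tfrac13+\kappa\right)\left(3+3\kappa-\tfrac{\alpha\delta}{4}\right)+8\kappa<1.\tag{2}$$

Let $t^*=3+4\kappa$ and $I_i=[i-1+i\kappa,\ i+i\kappa]$ for $i=1,2,3$. These intervals leave four gaps of length $\kappa$ in $[0,t^*]$.

Choose $Z\in C^1(\mathbb R)$ with the following properties:

- $Z(t)=t$ for $t\le0$, and $Z(t)=1+t-t^*$ for $t\ge t^*$;
- $Z$ maps $I_1,I_2,I_3$ affinely onto $[0,1]$, with slopes $1,-1,1$ respectively;
- $|Z'|\le1$, and $Z'$ has finitely many zeros.

The prescribed values at the two ends of each gap are equal, so the gaps can be filled with sine arcs.

Let $J=\{t\in I_2:Z(t)\le\alpha\}$, an interval of length $\alpha$. Choose a continuous function

$$b:I_1\cup I_2\cup I_3\to[(1+\delta)^{-1},\,1+\kappa]$$

that equals $1+\kappa$ outside $J$ and $(1+\delta)^{-1}$ on a subinterval of $J$ of length $\alpha/2$. Then $\int b\le3+3\kappa-\alpha\delta/4$. Choose also a continuous periodic function $\chi:\mathbb R\to(0,1]$ with $\chi=1$ on $[0,1/3]$ and $\int_0^1\chi\le1/3+\kappa$.

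Define

$$P(t,s)=b(t)\chi(s-i/3)\quad(t\in I_i),\qquad P(t,s)=1\quad(t\notin(0,t^*)),$$

and interpolate linearly in $t$ on the gaps. The function $P$ is continuous and periodic in $s$, with $P\le2$ and $m:=\min P>0$. By (2), its mean $\bar P(t)=\int_0^1P(t,s)\,ds$ satisfies

$$\bar P\ge\frac16,\qquad\int_0^{t^*}\bar P<1.\tag{3}$$

For a positive continuous function $W$ equal to $1$ outside $(0,t^*)$, put

$$H_W(t)=\int_0^tW,\qquad F_W=Z\circ H_W^{-1}.$$

The derivative $F_W'=(Z'/W)\circ H_W^{-1}$ is uniformly continuous.

**Step 2: a common phase for the three branches.** We claim that for every $\sigma>0$ there is a continuous function $\xi$ such that $W(t)=P(t,\xi(Z(t)))$ satisfies

$$\|H_W-H_{\bar P}\|<\sigma,\qquad[F_W]_*<15.\tag{4}$$

Choose $\eta>0$ such that

$$|P(t,s)-P(t,s')|\le m^2\quad\text{whenever }|s-s'|\le2\eta.\tag{5}$$

Define $P_0=P$ and

$$P_{k+1}(t,s)=\int_0^1P_k(t,s+\eta\cos2\pi v)\,dv.$$

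Each $P_k$ is continuous, is at least $m$, equals $1$ for $t\notin(0,t^*)$, and satisfies (5).

This averaging does not increase the supremum norm. For each integer $j\ne0$, it multiplies $e^{2\pi ijs}$ by a constant of modulus less than $1$. Approximating $P$ uniformly by its Fejér means in $s$, we conclude that $P_k\to\bar P$ uniformly.

Fix $n$ so large that $W_0=P_n(\cdot,0)$ is at least $1/7$ and satisfies the first inequality in (4). It satisfies the second one too, because $F_{W_0}$ is $7$-Lipschitz. Put $\xi_0=0$.

Suppose that $k<n$, that $\xi_k$ is continuous, and that $W_k(t)=P_{n-k}(t,\xi_k(Z(t)))$ satisfies (4). Set

$$\Psi(t,v)=P_{n-k-1}\big(t,\ \xi_k(Z(t))+\eta\cos2\pi v\big),\qquad V_N(t)=\Psi(t,NZ(t)).$$

The mean of $\Psi(t,\cdot)$ over a period is $W_k(t)$. This has two consequences.

First, $|V_N-W_k|\le m^2$ by (5). Therefore

$$|Z'/V_N-Z'/W_k|\le1.\tag{6}$$

Second, $H_{V_N}\to H_{W_k}$ uniformly as $N\to\infty$. To see this, approximate $\Psi$ on $[0,t^*]\times\mathbb R$ by its Fejér means in $v$. It then suffices to check that

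$$\int_0^t c(t')e^{2\pi ijNZ(t')}\,dt'\to0$$

for continuous $c$ and $j\ne0$. This follows from the Riemann–Lebesgue lemma after the substitution $y=Z(t')$ between consecutive zeros of $Z'$. The convergence is uniform on $[0,t^*]$ by equicontinuity, and $V_N=W_k$ elsewhere.

Since all the weights are at least $m$, the inverses $H_{V_N}^{-1}$ converge uniformly to $H_{W_k}^{-1}$. Hence $\|F_{V_N}-F_{W_k}\|\to0$. By (6) and the uniform continuity of $Z'/W_k$,

$$\limsup_N\|F_{V_N}'-F_{W_k}'\|\le1.$$

Lemma 1 (i) now gives $\limsup_N[F_{V_N}]_*\le\max\{[F_{W_k}]_*,2\}<15$. So $V_N$ satisfies (4) for some $N$. Put $W_{k+1}=V_N$ and $\xi_{k+1}(y)=\xi_k(y)+\eta\cos2\pi Ny$. The claim follows with $\xi=\xi_n$.

**Step 3: the function and the sets.** By (3), we can apply the claim with $\sigma\le1/50$ so small that $\ell:=H_W(t^*)<1$. Then $F_W(x)=x$ for $x\le0$, and $F_W(x)=x+1-\ell$ for $x\ge\ell$.

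Take a $2$-Lipschitz $C^1$ function that vanishes on $(-\infty,\ell]$ and equals $1-\ell$ on $[1,\infty)$. Subtracting it from $F_W$ gives a function $F$ satisfying (i).

Define

$$E=\bigcup_{i=1}^3\big\{t\in I_i:\ \xi(Z(t))-i/3\in[0,1/3]+\mathbb Z\big\},$$

$$A=H_W\big(\overline{E\setminus J}\big),\qquad A'=H_W(E\cap J).$$

The three arcs $i/3+[0,1/3]$ cover $\mathbb R/\mathbb Z$. Hence $Z(E)=[0,1]$, which is (ii).

On the closed set $E$ we have $W=b$, so $|F'\circ H_W|=1/b$ there. This gives (iii) with $\lambda=(1+\kappa)^{-1}$.

Finally, let $I$ be the convex hull of $I_2\cup I_3$, and let $x\in A'$. By (3) and (4), the distance from $x$ to either end of $H_W(I)$ is at least $(1-\alpha)/6-2\sigma>1/10$. We have $F\ge-\kappa$ on $H_W(I)$ and $F(x)\le\alpha$. Since $\alpha+\kappa\le\varepsilon/10$, assertion (iv) follows. □

Below, sets and derivatives are periodic, and compactness arguments, including Proposition 1, are applied on one period.

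**Lemma 3.** *Let $f\in C^1(\mathbb R)$ have a periodic derivative, with $[f]_*<200$. Let $K$ be a closed periodic set on which $|f'|<2$, and let $U\supset K$ be open and periodic. For any $\varepsilon\in(0,1]$ and $\sigma>0$ there exist $g\in C^1(\mathbb R)$ and a closed periodic set $K'\subset U\cap S_\varepsilon(g)$ such that*

$$g-f\text{ is periodic},\qquad\|g-f\|_\omega<\sigma,\qquad[g]_*<200,\tag{7}$$

*$g(K')\supset f(K)$, and $|g'|<2$ on $K'$.*

*Proof.* Choose $\beta_0\in(0,2)$ with $|f'|<\beta_0$ on $K$, and $\delta\in(0,1)$ with $(1+\delta)\beta_0<2$. Take $\lambda,F,A,A'$ from Lemma 2 for $\varepsilon/2$ and $\delta$.

For $0<\beta\le\beta_0$, call a triple $(g,D,L)$ *β-admissible* if:

- $g\in C^1(\mathbb R)$ satisfies (7);
- $D$ and $L$ are closed periodic subsets of $U$, and $g(D\cup L)\supset f(K)$;
- $D\subset S_\varepsilon(g)$, $|g'|<2$ on $D$, and $|g'|<\beta$ on $L$.

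The triple $(f,\emptyset,K)$ is $\beta_0$-admissible. Any point where $|g'|<\varepsilon$ lies in $S_\varepsilon(g)$. So a β-admissible triple with $\beta\le\varepsilon$ proves the lemma, with $K'=D\cup L$. It therefore suffices to turn a β-admissible triple $(g,D,L)$ into a $\lambda\beta$-admissible one.

Consider the cells $Q=[a,a+1/N]$, $a\in\mathbb Z/N$, that meet $L$. For large integers $N$ they lie in $U$, and the numbers $p_Q=g'(a)$ satisfy $|p_Q|\le\beta'$ for some $\beta'<\beta$ independent of $N$.

Let $T_Q$ be the affine function mapping $[0,1]$ onto $Q$, increasing if $p_Q\ge0$ and decreasing otherwise. Define $\Phi=T_Q\circ F\circ T_Q^{-1}$ on each selected cell, and $\Phi(x)=x$ elsewhere. Then $\Phi\in C^1(\mathbb R)$, the function $\Phi-\mathrm{id}$ is periodic, $\|\Phi-\mathrm{id}\|=O(1/N)$, and $\|\Phi'\|\le\|F'\|$. Set

$$\tilde g=g\circ\Phi,\qquad\tilde L=\bigcup_QT_Q(A),\qquad\tilde D=\Big(D\setminus\bigcup_Q\operatorname{int}Q\Big)\cup\bigcup_QT_Q(A').$$

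By Lemma 2 (ii), $\Phi(\tilde D\cup\tilde L)\supset D\cup L$. Hence $\tilde g(\tilde D\cup\tilde L)\supset f(K)$.

As $N\to\infty$, uniformly on the selected cells,

$$\tilde g=g(a)+p_Q(\Phi-a)+o(1/N),\qquad\tilde g'=p_Q\Phi'+o(1),\qquad g'=p_Q+o(1).\tag{8}$$

We first check (7). The difference $\tilde g-g$ is periodic, and $\|\tilde g-g\|_\omega\to0$ by Lemma 1 (ii). Let $v_Q$ equal $p_Q(\Phi-\mathrm{id})$ on $Q$ and zero elsewhere. By scaling, $[v_Q]_*\le40$. A second difference involves at most three of the functions $v_Q$, so $[\sum v_Q]_*\le120$. By (8), the derivative of $\tilde g-g-\sum v_Q$ tends to zero uniformly. Lemma 1 (i) gives

$$\limsup_N\,[\tilde g]_*\le\max\{[g]_*,120\}<200.$$

Next, for large $N$, (8) gives $|\tilde g'|<\lambda\beta$ on $\tilde L$ and $|\tilde g'|<2$ on each $T_Q(A')$. Let $x\in T_Q(A')$ and $\rho=1/(10N)$. By the choice of orientation, $p_QT_Q$ is nondecreasing. So Lemma 2 (iv) and (8) yield, for large $N$,

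$$\theta_\rho[\tilde g](x)\ge-\tfrac12\beta_0\varepsilon\rho-o(\rho)>-\varepsilon\rho,$$

and hence $x\in S_\varepsilon(\tilde g)$.

On the remaining part of $\tilde D$ we have $\tilde g'=g'$. This part lies in $S_\varepsilon(\tilde g)$ for large $N$ by Proposition 1. Thus $(\tilde g,\tilde D,\tilde L)$ is $\lambda\beta$-admissible. □

*Proof of Theorem 2.* Start with $f_0=\mathrm{id}$, $K_0=U_0=\mathbb R$ and $\sigma_0=1$. For $k\ge1$, apply Lemma 3 to $(-1)^kf_{k-1}$, $K_{k-1}$ and $U_{k-1}$. We obtain a function $f_k$ and a closed periodic set $K_k$ such that $f_k-f_{k-1}$ is periodic and

$$\|f_k-f_{k-1}\|_\omega<2^{-k}\sigma_{k-1},\qquad[f_k]_*<200,\qquad f_k(K_k)=\mathbb R,$$

$$|f_k'|<2\ \text{ on }K_k,\qquad K_k\subset U_{k-1}\cap S_{1/k}\big((-1)^kf_k\big).$$

Choose an open periodic set $U_k\supset K_k$ whose closure lies in $U_{k-1}\cap S_{1/k}((-1)^kf_k)$. By Proposition 1, choose $\sigma_k\in(0,\sigma_{k-1}]$ such that $\overline{U_k}\subset S_{1/k}((-1)^k(f_k+v))$ for every periodic $v$ with $\|v\|\le\sigma_k$.

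The functions $f_k$ converge uniformly to a function $\varphi=\mathrm{id}+u$. Here $u$ is periodic, $\|u\|_\omega\le1$, $[u]_*\le200$ and $\|\varphi-f_k\|\le\sigma_k$. The closed set $K=\bigcap_k\overline{U_k}$ lies in $S_{1/k}((-1)^k\varphi)$ for every $k$. This proves (i).

Given $y\in\mathbb R$, choose $x_k\in K_k$ with $f_k(x_k)=y$. Then $|x_k-y|\le1$. Any cluster point $x$ of this sequence belongs to $K$ and satisfies $\varphi(x)=y$. This proves (ii). □

**Remark 1.** By Corollary 2.1 (ii), almost every level of this function contains a point with

$$\theta[\varphi](x)=\theta[-\varphi](x)=0,\qquad\tau[\varphi](x)=\tau[-\varphi](x)=-\infty.$$

So the gap in the inequality $\tau\le\theta$ of [10, Proposition 4] can be as large as possible at almost every level, although the strict constants agree at every point.

**Remark 2.** By Proposition 3, the condition "doubly θ-stationary" in Theorem 2 cannot be strengthened to $\operatorname{lip}\varphi=0$. At almost every level, stationarity from below and from above must occur along different sequences of radii.

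## 5 Smooth Perturbations

By Theorem 1 (ii), almost every linear perturbation of the function in Theorem 2 has the θ-Sard property. Just outside the Zygmund class, even arbitrary $C^1$ perturbations may not help.

**Theorem 3.** *Let $\omega$ be a non-Lipschitz modulus. There is a continuous periodic function $\varphi$ with $\|\varphi\|_\omega\le1$ and the following property. For every $g\in C^1(\mathbb R)$ and every compact interval $I$, each number strictly between $\min_I(\varphi+g)$ and $\max_I(\varphi+g)$ is attained in $I$ at a doubly θ-stationary point of $\varphi+g$.*

**Lemma 4.** *For any $\varepsilon\in(0,1)$ and $M\ge1$ there exist a periodic function $G\in C^1(\mathbb R)$ and $\sigma>0$ with the following property. Let $q\in C^1[0,1]$ and $r\in C[0,1]$ satisfy*

$$|q|\le M,\qquad|q'|\le M,\qquad\max q'-\min q'\le\varepsilon,\qquad|r|\le\sigma.$$

*Then there is an interval $B_{2\rho}(z)\subset(0,1)$ such that $w=G+q+r$ takes both signs on $B_\rho(z)$, and $w\ge-64\varepsilon\rho$ on $B_{2\rho}(z)$.*

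*Proof.* Choose an ε-net $p_1,\dots,p_m$ in $[-M,M]$. Divide $[0,1]$ into intervals $J_1,\dots,J_m$ of length $\ell=1/m$. Put $R=2M+6$ and fix an integer $n$ with $n\varepsilon\ell/4\ge2R$. For $2\le j\le n$, let

$$d_j=2^{-j}\ell,\qquad b_{ij}(x)=-R+j\varepsilon\ell/4+(3\varepsilon-p_i)x.$$

The odd multiples of $d_j$ in $J_i$ are called *nodes of generation $j$*. For such a node $z$, write $b_z=b_{ij}$.

Choose a constant $C>M+1$ exceeding all the $b_{ij}$ on $[0,1]$. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-d_n/4,d_n/4)$. Put $\sigma=\varepsilon d_n$ and

$$G(x)=C-\sum_z\chi(x-z)\big(C-b_z(x)\big),\qquad x\in[0,1].$$

The summands have disjoint supports. Since $G=C$ near $0$ and $1$, it extends to a periodic $C^1$ function.

Let $z\in J_i$ be a node of generation $j$. Any other node at distance less than $d_j$ from $z$ lies in $J_i$ and has a later generation. Since $b_{ij}$ increases with $j$, we get

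$$G(z)=b_{ij}(z),\qquad G(z+d_n/4)=C,\qquad G\ge b_{ij}\ \text{ on }B_{d_j/2}(z).\tag{9}$$

Given $q$, choose $i$ such that $|q'-p_i|\le2\varepsilon$ on $[0,1]$. The functions $e_j=b_{ij}+q+2\sigma$ satisfy $\varepsilon\le e_j'\le5\varepsilon$. Their values at the midpoint of $J_i$ increase in steps of $\varepsilon\ell/4$, from a negative number for $j=2$ to a positive number for $j=n$. Fix $j$ for which this value has modulus at most $\varepsilon\ell/4$.

The first and last nodes of generation $j$ in $J_i$ are at distance at least $\ell/4$ from the midpoint. So $e_j\le0$ at the first and $e_j\ge0$ at the last. Consecutive nodes of this generation are $2d_j$ apart. Hence one of them, $z$, satisfies

$$-10\varepsilon d_j\le e_j(z)\le0.$$

By (9), $w(z)\le-\sigma<0$ and $w(z+d_n/4)\ge C-M-\sigma>0$. On $B_{d_j/2}(z)$,

$$w\ge e_j-3\sigma\ge-10\varepsilon d_j-\tfrac52\varepsilon d_j-3\varepsilon d_j\ge-16\varepsilon d_j.$$

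Take $\rho=d_j/4$. □

*Proof of Theorem 3.* Let the sequence $(\varepsilon_k,s_k)$ take each value in $\{1/2,1/3,\dots\}\times\{-1,1\}$ infinitely often. Put $\varphi_0=0$. Given $\varphi_{k-1}$, take $G_k$ and $\sigma_k$ from Lemma 4 for $\varepsilon_k$ and $M_k=\|\varphi_{k-1}'\|+k$. Set

$$\varphi_k(x)=\varphi_{k-1}(x)+s_kN_k^{-1}G_k(N_kx).$$

Choose the integer $N_k\ge k$ so large that $\varphi_{k-1}'$ oscillates by at most $\varepsilon_k/2$ on intervals of length $1/N_k$, and

$$\|\varphi_k-\varphi_{k-1}\|_\omega\le2^{-k}\min\{1,\ \sigma_1/N_1,\dots,\sigma_{k-1}/N_{k-1}\}.$$

This is possible by Lemma 1 (ii). The limit $\varphi$ is continuous and periodic, with $\|\varphi\|_\omega\le1$ and $\|\varphi-\varphi_k\|\le\sigma_k/N_k$.

Suppose $f=\varphi+g-y$ takes both signs on a compact interval $I$. Fix two interior points of $I$ where it has opposite signs. Fix a pair $(\varepsilon,s)$, and take a large $k$ with $(\varepsilon_k,s_k)=(\varepsilon,s)$. Then $\varphi_{k-1}+g-y$ vanishes between the two points, in some cell $[a,a+1/N_k]\subset I$ with $a\in\mathbb Z/N_k$.

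For large $k$ we have $|g'|\le k$ on $I$, and $g'$ oscillates by at most $\varepsilon/2$ on this cell. So the functions

$$q(t)=sN_k(\varphi_{k-1}+g-y)(a+t/N_k),\qquad r(t)=sN_k(\varphi-\varphi_k)(a+t/N_k)$$

satisfy the hypotheses of Lemma 4. The bound $|q|\le M_k$ holds because $q$ has a zero and $|q'|\le M_k$. Moreover,

$$G_k(t)+q(t)+r(t)=sN_kf(a+t/N_k).$$

Rescaling the conclusion of Lemma 4, with $1/N_k<\varepsilon$, we obtain a compact interval $I'\subset I$ on which $f$ takes both signs and in which every zero of $f$ belongs to $S_{65\varepsilon}(sf)$.

Repeat this for all pairs $(\varepsilon,s)$ in turn. By compactness, the resulting nested intervals contain a common zero $x$ of $f$. At this point $\theta[f](x)=\theta[-f](x)=0$. □

**Corollary 3.1.** *The function in Theorem 3 satisfies $|\Delta_h\varphi|\le2\omega(h)$, and $\varphi+g$ fails the θ-Sard property for every $g\in C^1(\mathbb R)$.*

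*Proof.* The estimate is immediate. It remains to check that $\varphi+g$ is never constant. If it were, $\varphi+g+\mathrm{id}$ would be a nonconstant function without θ-stationary points, contrary to Theorem 3. □

## 6 Rates of Stationarity

Instead of restricting the function, one can strengthen the stationarity condition. This can be done in any dimension. Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, and give $\mathbb R^n$ the Euclidean norm.

**Definition 2.** A point $x\in\mathbb R^n$ is *inf-ψ-stationary* for $\varphi$ if $\theta_\rho[\varphi](x)\ge-\psi(\rho)$ along some sequence $\rho\to+0$.

The resulting dichotomy has the form of Khintchine's theorem in Diophantine approximation.

**Theorem 4.** *(i) If $\int_0^1\psi(\rho)\rho^{-n-1}\,d\rho<\infty$, then every function $\varphi:\mathbb R^n\to\mathbb R$ maps its inf-ψ-stationary points to a null set.*

*(ii) If the integral diverges, then some continuous function $\varphi:\mathbb R^n\to[0,1]$ maps a compact set of inf-ψ-stationary points onto $[0,1]$.*

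*Proof.* By monotonicity, the integral converges if and only if $\sum_i2^{in}\psi(2^{-i})$ does.

(i) Fix a unit cube. Let $E_i$ be the set of its points satisfying $\theta_\rho[\varphi](x)\ge-\psi(\rho)$ for some $\rho\in[2^{-i-1},2^{-i}]$. Cover the cube by $O(2^{in})$ sets of diameter at most $2^{-i-1}$. At two points of $E_i$ in the same set, the values of $\varphi$ differ by at most $\psi(2^{-i})$. Hence $\sum_i|\varphi(E_i)|<\infty$. Each inf-ψ-stationary point of the cube lies in infinitely many $E_i$, so the Borel–Cantelli lemma applies.

(ii) We construct continuous functions $\varphi_k$ and finite families $\mathcal B_k$ of disjoint closed balls. Each $B\in\mathcal B_k$ carries a closed interval $J_B$ with $0<|J_B|\le2^{-k}$. These intervals cover $[0,1]$, and $\varphi_k=\max J_B$ on $B$. Start with $\varphi_0=1$ and one ball carrying $[0,1]$.

Given $B\in\mathcal B_k$, consider the points

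$$z\in2^{-i}\mathbb Z^n\setminus2^{1-i}\mathbb Z^n,\qquad i\ge k,\qquad B_{2^{-i}}(z)\subset B.$$

List them as $z_1,z_2,\dots$ in order of nondecreasing $i$, and give $z_j$ the radius $r_j=2^{-i-2}$. Then $|z_l-z_j|\ge4r_j$ for $l<j$. For large $i$ there are at least $c_B2^{in}$ such points, with $c_B>0$. Hence $\sum_j\psi(r_j)=\infty$.

We can therefore divide $J_B$, from bottom to top, into finitely many closed intervals $J_1,\dots,J_m$ with

$$0<|J_j|\le\min\{\psi(r_j),2^{-k-1}\}.$$

Put $\delta=r_m$. Inside each of the disjoint balls $B_\delta(z_j)$, $j\le m$, lower $\varphi_k$ continuously so that it equals $\max J_j$ on $B_{\delta/2}(z_j)$ and is nowhere smaller. Doing this for all $B$ defines $\varphi_{k+1}$. The balls $B_{\delta/2}(z_j)$, carrying the intervals $J_j$, form $\mathcal B_{k+1}$.

Since $\|\varphi_{k+1}-\varphi_k\|\le2^{-k}$, the limit $\varphi$ is continuous. It maps each constructed ball into the interval it carries.

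Let $x\in B_{\delta/2}(z_j)$. The ball $B_{r_j}(x)$ lies in $B$ and misses $B_\delta(z_l)$ for every $l<j$. So $\varphi\ge\min J_j$ on it, and

$$\theta_{r_j}[\varphi](x)\ge-|J_j|\ge-\psi(r_j),\qquad r_j\le2^{-k-2}.$$

Thus every point of the compact set $\bigcap_k\bigcup_{B\in\mathcal B_k}B$ is inf-ψ-stationary. Each $y\in[0,1]$ lies in the intervals carried by a nested sequence of balls, and $\varphi=y$ at their common point. □

**Remark 3.** On the line, Sard's theorem therefore holds for all functions under the rate $\psi(\rho)=\rho/\log^\beta(1/\rho)$, $\beta>0$ (for small $\rho$), exactly when $\beta>1$. Part (ii) asserts only continuity. We do not determine the critical rate within the Zygmund class.
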